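# A SHORT PROOF OF THE ALMOST EVERYWHERE EXPANSIONS FOR THE KERNEL REGRESSION ESTIMATE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pawlak (1991) expanded the mean and the variance of the kernel regression estimate, with remainders $O((nh^d)^{-2})$, at almost every point of an arbitrary design distribution. The sample is independent and identically distributed, $h\to0$, $nh^d\to\infty$, and the kernel lies between two positive multiples of the indicator of a ball. We prove both expansions by conditioning on two observations. The main tool is an inverse moment bound which follows from symmetry. The proof requires only $E|Y|<\infty$ for the mean and $EY^2<\infty$ for the variance. A short supplement covers kernels comparable to a bounded, radially nonincreasing function that is positive near the origin.

*Key words and phrases:* Kernel regression, distribution-free expansions, ratio of sums, inverse moments, symmetry.

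## 1. Introduction

Consider independent copies $(X_1,Y_1),\ldots,(X_n,Y_n)$ of a random pair $(X,Y)$ in $R^d\times R$ with $E|Y|<\infty$, and write $\mu$ for the law of $X$. The estimate of $m(x)=E\{Y\mid X=x\}$ due to Nadaraya (1964) and Watson (1964) is

$$\hat m(x)=\sum_{i=1}^nY_iK_i\Big/\sum_{i=1}^nK_i,\qquad K_i=K\Big(\frac{x-X_i}{h}\Big).$$

Here $K\ge0$ is a Borel function, $h=h(n)>0$, and we set $0/0=0$ throughout.

Collomb (1977) expanded the moments of $\hat m(x)$ under regularity assumptions. For arbitrary $\mu$, consistency at almost every point was proved by Devroye (1981) and Greblicki *et al.* (1984). In the same generality, Pawlak ((1991), Theorems 3.1 and 3.2) expanded $E\hat m(x)$ and $\operatorname{var}\hat m(x)$ up to $O((nh^d)^{-2})$, assuming that $Y$ has moments of order $1+\epsilon$ and $2+\epsilon$, respectively.

Pawlak's proof expands the reciprocal of the denominator about its mean with a fourth order remainder. Squaring gives twelve terms for the variance. They are controlled by Rosenthal's inequality, three identities for mixed moments of sums, Hölder's inequality, and an inequality of Devroye (1981) for randomly weighted averages. Doukhan and Lang (2009) also expand the reciprocal, and obtain $L^p$ bounds for dependent data.

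We average the reciprocal first and expand it afterwards. By symmetry, the first two moments of $\hat m(x)$ can be written so that only two observations occur in the numerator. Integrating out the others leaves a smooth nonrandom function of $K_1+K_2$, which is affine up to an error of the required order. There is then one term to compute for the mean and there are two for the variance. No higher central moments of sums appear, Devroye's inequality is not needed, and the $\epsilon$ disappears from the assumptions. The only result we quote is the differentiation theorem for measures. It is also used in the original proof, and here it serves to turn a finite sample bound into an almost everywhere statement.

Separating observations from the denominator is a known device. For weights equal to 0 or 1 it leads to binomial calculations; see Spiegelman and Sacks (1980) and the decoupling argument of Gjorgjevski (2023). For general weights, the closest work we know concerns self-normalized importance sampling. Deligiannidis *et al.* ((2024), Theorem 2.1) find the bias up to $o(n^{-1})$ for a fixed law of positive weights having an inverse moment. The idea of removing one weight so that a centred numerator integrates to zero is known in that setting, and we make no claim to it. Our contribution is to combine it with Lemma 2.1 below. This gives second order remainders for both moments, uniformly as the window shrinks.

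## 2. Preliminaries

The norm on $R^d$ is the Euclidean or the maximum norm, and $B(x,\rho)$ is the closed ball with centre $x$ and radius $\rho$. As in Pawlak (1991), the conditions on the bandwidth and the kernel are

$$h\to0\quad\text{as } n\to\infty,\tag{2.1}$$

$$nh^d\to\infty\quad\text{as } n\to\infty,\tag{2.2}$$

$$c_1I_{\{\|u\|\le r\}}\le K(u)\le c_2I_{\{\|u\|\le r\}}\quad\text{for some } c_1,c_2,r>0.\tag{2.3}$$

In the two lemmas, $K_1,K_2,\ldots$ are any independent identically distributed variables with values in $[0,1]$ and mean $a>0$, and $S_k=K_1+\cdots+K_k$.

**LEMMA 2.1.** *For all positive integers $k$ and $q$,*

$$(ka+q)^{-q}\le E(S_k+q)^{-q}\le(ka)^{-q}.$$

**PROOF.** The lower bound is Jensen's inequality. For the upper bound, multiply out $S_{k+q}^q$. All terms are nonnegative, and at least $k^q$ of them have $q$ distinct indices. Dividing by $S_{k+q}^q$ and using symmetry, and then $S_{k+q}\le S_k+q$, we get

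$$1\ge k^qE\frac{K_{k+1}\cdots K_{k+q}}{S_{k+q}^q}\ge k^qE\frac{K_{k+1}\cdots K_{k+q}}{(S_k+q)^q}=(ka)^qE(S_k+q)^{-q}.\qquad\square$$

For $q=1$ this is the size-biasing argument behind the unbiased ratio estimate of Lahiri (1951). For other approaches to inverse moments see Chao and Strawderman (1972) and Sung (2010).

**LEMMA 2.2.** *Let $0<c\le1$ and $N=na\ge4$, and put $g_q(t)=E(S_{n-2}+t)^{-q}$. There are numbers $\alpha,\beta,\gamma$, not depending on $t$, such that for $c\le t\le2$*

(a) $g_2(t)=N^{-2}+O(N^{-3})$,

(b) $g_1(t)=\alpha-tN^{-2}+O(N^{-3})$,

(c) $g_2(t)=\beta+\gamma t+O(N^{-4})$.

*The implied constants depend only on $c$.*

**PROOF.** Apply Lemma 2.1 with $k=n-2$, for which $N/2\le N-2\le ka\le N$. Since $S_k+t\ge(c/q)(S_k+q)$, it gives

$$g_q(t)\le(2q/c)^qN^{-q}\qquad\text{and}\qquad(N+2)^{-2}\le g_2(2)\le(N-2)^{-2}.$$

Thus (a) holds at $t=2$, and it extends to $[c,2]$ because $g_2'=-2g_3=O(N^{-3})$. As $g_1'=-g_2$, integrating (a) gives (b). Finally, (c) is Taylor's formula with $g_2''=6g_4=O(N^{-4})$. $\square$

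We also recall the differentiation theorem. Let $\nu$ be a Borel measure on $R^d$ that is finite on bounded sets. Then, for $\mu$-almost every $x$, all balls $B(x,\rho)$, $\rho>0$, have positive $\mu$-measure and

$$\lim_{\rho\to0}\frac{\nu(B(x,\rho))}{\mu(B(x,\rho))}\quad\text{exists and is finite.}\tag{2.4}$$

See Mattila ((1995), Theorem 2.12) for Euclidean balls and Wheeden and Zygmund ((1977), Corollary 10.50) for cubes.

## 3. Main results

The expansions involve the quantities

$$m_h(x)=\frac{E\{m(X_1)K_1\}}{EK_1},\qquad r_h(x)=\frac{E\{[m_h(x)-m(X_1)]K_1^2\}}{n(EK_1)^2},$$

$$v_h(x)=\frac{E\{[Y_1-m_h(x)]^2K_1^2\}}{EK_1}.$$

The next two statements are Pawlak's theorems with $\epsilon=0$. As in his paper, the constants in the remainders may depend on $x$.

**THEOREM 3.1.** *Assume* (2.1)–(2.3) *and $E|Y|<\infty$. At $\mu$-almost every $x$,*

$$E\hat m(x)=m_h(x)+r_h(x)+O((nh^d)^{-2}).$$

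**THEOREM 3.2.** *Assume* (2.1)–(2.3) *and $EY^2<\infty$. At $\mu$-almost every $x$,*

$$\operatorname{var}\hat m(x)=\frac{v_h(x)}{nEK_1}+O((nh^d)^{-2}).$$

Both are proved in Section 4.

*Remark 1.* The proof gives finite sample bounds. Assume (2.3), and put $N=nEK_1/c_2$ and $M_p=E\{|Y_1|^pK_1\}/EK_1$. For all $x$, $n$ and $h$ with $N\ge4$, the two remainders are at most $CM_1N^{-2}$ and $CM_2N^{-2}$ in absolute value, where $C$ depends only on $c_1/c_2$.

*Remark 2.* Condition (2.3) excludes the Epanechnikov and Gaussian kernels. Pawlak ((1991), Remark 1) traces this restriction to Devroye's inequality, and indicates extensions when $\mu$ has a density or $Y$ is bounded. The present method needs neither assumption, as the following supplement shows. It plays no part in the proof of Theorems 3.1 and 3.2.

**THEOREM 3.3.** *Theorems* 3.1 *and* 3.2 *remain true when* (2.3) *is replaced by*

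$$c_1H(\|u\|)\le K(u)\le c_2H(\|u\|),$$

*where $c_1,c_2>0$, the function $H:[0,\infty)\to[0,1]$ is nonincreasing, and $H(r)>0$ for some $r>0$.*

## 4. Proofs

**PROOF OF THEOREMS 3.1 AND 3.2.** Dividing $K$ by $c_2$ changes none of $\hat m$, $m_h$, $r_h$ and $v_h/(nEK_1)$. We may therefore suppose that $K_i\in\{0\}\cup[c,1]$, where $c=c_1/c_2$. Fix $x$, $n$ and $h$ with $N=nEK_1\ge4$, and omit $x$ from the notation. Until the last step, the implied constants depend only on $c$. Second moments of $Y$ are used only for the variance.

Put

$$Z_i=(Y_i-m_h)K_i,\qquad A=\sum_{i=1}^nZ_i,\qquad S=\sum_{i=1}^nK_i,\qquad M_p=\frac{E\{|Y_1|^pK_1\}}{EK_1}.$$

Then $EZ_i=0$ and $m_h^2\le M_1^2\le M_2$. Moreover,

$$nE|Z_1|\le2NM_1,\qquad nEZ_1^2\le nE\{(Y_1-m_h)^2K_1\}\le NM_2.$$

By the convention $0/0=0$,

$$\hat m-m_h=A/S-m_hI_{\{S=0\}},\qquad P(S=0)\le(1-EK_1)^n\le e^{-N}\le N^{-2}.\tag{4.1}$$

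Write $S=U+T$, where $U=K_1+K_2$ and $T=K_3+\cdots+K_n$. Whenever $Z_1\ne0$ we have $c\le U\le2$, and the conditional expectation of $S^{-q}$ given the first two observations is $g_q(U)$, with $g_q$ as in Lemma 2.2. Products containing $Z_1$ are read as zero when $Z_1=0$. All expectations below exist, because $|Z_i|/S\le|Y_i-m_h|$.

*The mean.* By symmetry, Lemma 2.2(b), and $EZ_1=E\{Z_1K_2\}=0$,

$$E\{A/S\}=nE\{Z_1g_1(U)\}=-nN^{-2}E\{Z_1K_1\}+O(M_1N^{-2}).\tag{4.2}$$

The leading term equals $r_h$. Hence, by (4.1),

$$E\hat m=m_h+r_h+O(M_1N^{-2}).\tag{4.3}$$

*The variance.* Again by symmetry,

$$E\{(A/S)^2\}=nE\{Z_1^2g_2(U)\}+n(n-1)E\{Z_1Z_2g_2(U)\}.\tag{4.4}$$

By Lemma 2.2(a), the first term is $v_h/N+O(M_2N^{-2})$. In the second term use Lemma 2.2(c). The affine part contributes nothing, since

$$E\{Z_1Z_2\}=0,\qquad E\{Z_1Z_2U\}=2E\{Z_1K_1\}EZ_2=0.$$

The second term is therefore $O((nE|Z_1|)^2N^{-4})=O(M_2N^{-2})$. By (4.1),

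$$\operatorname{var}\hat m=E\{(A/S)^2\}+m_h^2P(S=0)-(E\hat m-m_h)^2.$$

The last two terms are $O(M_2N^{-2})$, by (4.1), (4.3) and $|r_h|\le2M_1/N$. Thus

$$\operatorname{var}\hat m=v_h/N+O(M_2N^{-2}).\tag{4.5}$$

*Almost every point.* Let $\nu_p(D)=E\{|Y|^pI_{\{X\in D\}}\}$, with $p=1$ for the mean and $p=2$ for the variance. For $B=B(x,rh)$, condition (2.3) gives

$$\frac{nh^d}{N}\le\frac{h^d}{c\,\mu(B)},\qquad M_p\le\frac{\nu_p(B)}{c\,\mu(B)}.$$

Apply (2.4) to Lebesgue measure and to $\nu_p$. By (2.1), both right-hand sides stay bounded at $\mu$-almost every $x$. At such a point $N\ge4$ for large $n$, by (2.2), and $M_pN^{-2}=O((nh^d)^{-2})$. Now (4.3) and (4.5) give the two theorems. $\square$

**PROOF OF THEOREM 3.3.** Rescale $K$ so that $cH_1\le K_1\le H_1$, where $H_1=H(\|x-X_1\|/h)$, and keep the notation above. Take $p=1$ for the mean, and both $p=1$ and $p=2$ for the variance. Fix $x$ at which (2.4) holds for Lebesgue measure and for $\nu_p$. Constants may now depend on $x$.

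Since $\nu_p$ is finite, so is $L=\sup_{\rho>0}\nu_p(B(x,\rho))/\mu(B(x,\rho))$. For every nonincreasing $\psi\ge0$,

$$E\{|Y|^p\psi(\|x-X\|)\}\le L\,E\psi(\|x-X\|).\tag{4.6}$$

Indeed, each nonempty set $D_s=\{y:\psi(\|x-y\|)>s\}$ is a monotone limit of balls centred at $x$. Hence $\nu_p(D_s)\le L\mu(D_s)$, and we integrate over $s>0$. This is the classical majorization by the maximal function; compare Stein ((1970), Chapter III) and Greblicki *et al.* ((1984), Lemma 1). It yields $|m_h|^p\le M_p\le L/c$. Also $N\ge cH(r)\,n\mu(B(x,rh))$, so $N^{-1}=O((nh^d)^{-1})$ as before.

Relation (4.1) is unchanged. In the expectations $E\{Z_1/S\}$, $E\{Z_1^2/S^2\}$ and $E\{Z_1Z_2/S^2\}$ which make up (4.2) and (4.4), we treat the events $\{T\ge1\}$ and $\{T<1\}$ separately. Markov's inequality and Lemma 2.1 give

$$P(S<4)\le P(T<4)\le7^3E(T+3)^{-3}=O(N^{-3}).\tag{4.7}$$

On $\{T\ge1\}$ the role of $g_q$ is taken by $\tilde g_q(t)=E\{(T+t)^{-q}I_{\{T\ge1\}}\}$, $0\le t\le2$. On this event $T+t\ge(T+q)/(q+1)$, so $\tilde g_q=O(N^{-q})$ by Lemma 2.1. By (4.7), $\tilde g_2(2)=g_2(2)+O(N^{-3})$. The proof of Lemma 2.2 therefore gives (a)–(c) for $\tilde g_1$ and $\tilde g_2$ on all of $[0,2]$. This event thus produces the same leading terms and error bounds as before.

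On $\{T<1\}$ we have $S<3$. Put $V=S-K_1$. By symmetry and Jensen's inequality for the weights $K_i/S$, the remaining contribution to $E\{(A/S)^p\}$ is at most

$$E\Big\{\Big(\sum_{i=1}^n\frac{|Z_i|}{S}\Big)^pI_{\{S<3\}}\Big\}\le2nE\Big\{(|Y_1|^p+|m_h|^p)\frac{K_1}{S}I_{\{V<3\}}\Big\}$$

in absolute value. The variable $V$ is independent of $(X_1,Y_1)$. For fixed $V$, the ratio $\psi=H_1/(H_1+V)$ is a nonincreasing function of $\|x-X_1\|$, and $c\psi\le K_1/S\le\psi$. Apply (4.6) conditionally on $V$, and note that $V<3$ implies $S<4$. The last bound is then at most

$$\frac{4L}{c}\,nE\Big\{\frac{K_1}{S}I_{\{S<4\}}\Big\}\le\frac{4L}{c}P(S<4)=O(N^{-3}),$$

by symmetry and (4.7). Hence (4.3) and (4.5) hold with remainders $O(N^{-2})=O((nh^d)^{-2})$. $\square$
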